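# Beyond Enumeration: The Number and Overlap of Dominant Sets in Large Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dominant sets are clusters that may overlap. We determine what the family of all of them says about the distribution behind the data. The setting is $n$ independent points from a positive $C^2$ density in fixed dimension $d$, a smooth radial similarity (such as the Gaussian) with bandwidth $\sigma$ and zero diagonal, and groups located in a fixed box. For fixed $\sigma$, the number of groups is asymptotic to an explicit multiple of $n^{d/(d+2)}$, and the mean number of groups per object has an explicit limit. If the density has nondegenerate critical points, spurious groups persist until $\sigma$ reaches $n^{1/(d+4)}$, up to logarithmic factors. Above this threshold, and while $\sigma=o(\sqrt n)$, there is exactly one group per mode with probability tending to one. At the scale $\sigma\asymp\sqrt n$, under a nondegeneracy condition, the groups converge to deterministic balls, which can overlap.

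## 1 Introduction

The dominant sets of Pavan and Pelillo [9] are defined one group at a time, so they need not form a partition. Torsello, Rota Bulò and Pelillo [11] proposed to extract all of them. The number found would then estimate the number of classes, and multiple membership would signal an ambiguous object. Among their tests was a sample from two overlapping Gaussians.

This interpretation raises a statistical question: what does the complete family of dominant sets converge to? Consistency theorems exist for $k$-means [10] and spectral clustering [13], but we know of none for dominant sets. The closest work is by Marin et al. [8], who use an approximation to relate the optimal dominant set to a mode of the density. Enumeration returns every local optimum, and that argument does not count them.

We answer the question for smooth radial similarities. At any fixed bandwidth, the number of groups and their overlap are produced by sampling noise, and both follow explicit laws. To recover the modes, the bandwidth must tend to *infinity*. A still larger bandwidth gives overlapping groups that are determined by the distribution.

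The proof reduces the quadratic program to a vector field on $\mathbb R^d$. This field resembles mean shift for the biweight kernel [3]. Modes of kernel density estimates have been counted by Kac–Rice methods [1, 5, 6, 7], and our threshold corresponds to the classical one for such estimates. Those results do not apply directly: our weights are defined implicitly, and a small approximation error can create many zeros. We count the zeros of the exact field by averaging over small deformations of the sample, in the spirit of the fibering method [4].

## 2 The dominant set framework

Let $A$ be a symmetric similarity matrix with zero diagonal. Let $x$ be a strict local maximizer of $x'Ax$ on the standard simplex, with support $S$ and value $\lambda$. Then

$$
(Ax)_i=\lambda\quad(i\in S),\qquad (Ax)_i\le\lambda\quad(i\notin S), \tag{1}
$$

$$
u'Au<0\quad\text{for all }u\ne0\text{ supported on }S\text{ with }\textstyle\sum_i u_i=0. \tag{2}
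$$

Conversely, (2) together with strict inequalities in (1) implies strict local maximality.

We call $S$ a *dominant set*. This agrees with [9] when the inequalities are strict, which holds with probability tending to one for all the sets we count. The *centroid* of $S$ is $\sum_i x_ip_i$, where $p_i$ is the position of object $i$. We say that $S$ is *located in* $W$ if its member of largest weight lies in $W$, with ties broken by index.

Throughout, $p_1,\dots,p_n$ are independent with a positive $C^2$ density $f$ on $\mathbb R^d$, and $W$ is a compact box with nonempty interior. The similarities are

$$
a_{ij}=k(|p_i-p_j|^2/\sigma^2)\quad(i\ne j),\qquad a_{ii}=0.
$$

We make three assumptions on $k:[0,\infty)\to(0,1]$:

- it is decreasing and $C^2$, with $k(0)=1$ and $k'(0)=-1$;
- the function $p\mapsto k(|p|^2)$ has bounded Hessian;
- for some $C_k$, we have $k(C_ks)\le k(s)/4$ for all $s\ge1$.

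Both $e^{-s}$ and $1/(1+s)$ qualify. The bandwidth may depend on $n$, and we always assume $\sigma\ge n^{-1/d+\delta}$ for some fixed $\delta>0$. Implicit constants may depend on $d,f,k,W,\delta$. "With high probability" means with probability tending to one.

Some results also need the following condition.

**(M)** The density has at least one critical point in $W$. All of these are nondegenerate, and none lies on $\partial W$.

## 3 Counting Dominant Sets

Let $\omega_d$ be the volume of the unit ball, and put

$$
\kappa=\frac{2\omega_d}{d+2},\qquad r(p)=\left(\frac{\sigma^2}{\kappa nf(p)}\right)^{1/(d+2)},\qquad \sigma_*=n^{1/(d+4)}.
$$

**Proposition 1** *Suppose $\sigma=o(\sqrt n)$. With high probability, every dominant set located in $W$ contains all sample points within $(1-o(1))r(\bar p)$ of its centroid $\bar p$, and none beyond $(1+o(1))r(\bar p)$.*

Let $Z$ be a centered symmetric Gaussian $d\times d$ matrix with
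$\mathbb E Z_{ij}Z_{kl}=\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}$. Define

$$
\gamma_d=\omega_d\left(\frac{d+6}{4\pi}\right)^{d/2}\mathbb E\big[\det Z\;\mathbf 1\{Z\succ0\}\big],
$$

$$
\rho(p)=\gamma_d\exp\left(-\frac{d+6}{8(d+4)}\,\sigma^2|\nabla\log f(p)|^2\right).
$$

Direct integration gives $\gamma_1=\sqrt{42}/(2\pi)$ and $\gamma_2=2/\sqrt3$. Let $\mathcal D$ be the family of dominant sets located in $W$.

**Theorem 1** *Suppose $\sigma\le\sigma_*/\log^{11}n$, and that either $\sigma$ is bounded or (M) holds. Then*

$$
|\mathcal D|\sim\int_W\frac{\rho(p)}{\omega_d\,r(p)^d}\,dp,
\qquad
\sum_{S\in\mathcal D}|S|\sim n\int_W\rho(p)f(p)\,dp,
$$

*where $\sim$ means that the ratio tends to one in probability.*

Thus $\rho(p)$ is the mean number of groups per object near $p$. It does not depend on the choice of $k$. For fixed $\sigma$ in the plane, the count is

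$$
|\mathcal D|\sim\frac1\sigma\sqrt{\frac{2n}{3\pi}}\int_W\sqrt f\;e^{-\sigma^2|\nabla\log f|^2/6}.
$$

Even a single Gaussian therefore produces order $\sqrt n$ groups. Near its center, where there is no class ambiguity, an object belongs to $2/\sqrt3>1$ groups on average.

If $\sigma\to\infty$ within the range of Theorem 1, the count has order $(\sigma_*/\sigma)^{d(d+4)/(d+2)}$. The groups then accumulate at every critical point, including saddles and minima.

**Theorem 2** *Suppose (M) holds and $\sigma_*\log^3n\le\sigma=o(\sqrt n)$. With high probability, $\mathcal D$ consists of exactly one set for each local maximum of $f$ in $W$. These sets are disjoint, and their centroids converge to the maxima. If $f$ is $C^3$, the error is*

$$
O\big((\sigma^2/n)^{2/(d+2)}+\sigma^{-1}\log^2n\big).
$$

Taking $\sigma=n^{2/(d+6)}$ gives error $O(n^{-2/(d+6)}\log^2n)$. Up to the logarithm, this is the optimal rate for estimating a mode at this smoothness [12].

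For the last regime, fix $\tau>0$. Define $a_\tau(c)>0$ and $V_\tau(c)$ by

$$
\int(a_\tau(c)-|p-c|^2)_+f(p)\,dp=\tau,
$$

$$
V_\tau(c)=\frac1\tau\int(a_\tau(c)-|p-c|^2)_+(p-c)f(p)\,dp.
$$

**Theorem 3** *Suppose $\sigma^2/n\to\tau$. Assume that $V_\tau$ has no zero on $\partial W$ and has invertible derivative at each zero in $W$. With high probability, $\mathcal D$ consists of exactly one set for each zero $c\in W$ with negative definite derivative. This set contains all sample points within $\sqrt{a_\tau(c)}-o(1)$ of $c$, and none beyond $\sqrt{a_\tau(c)}+o(1)$.*

For example, take $\tau=1$ and an equal mixture of Gaussians with means $\pm e_1$ and covariance $s^2I$. As $s\to0$, the field near $\pm e_1$ converges in $C^1$ to $\pm e_1-c$, and $a_\tau(\pm e_1)\to2$. For small $s$, the two limiting balls overlap.

## 4 Proofs

Put $r_0=(\sigma^2/n)^{1/(d+2)}$ and $\nu_0=nr_0^d=\sigma^2/r_0^2$. Our lower bound on $\sigma$ makes $\nu_0$ at least a positive power of $n$.

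**Lemma 1** *If $\sigma=O(\sqrt n)$, then with high probability every set in $\mathcal D$ has diameter $O(r_0)$.*

*Proof.* Measure distances in units of $\sigma$, so that $r_0$ becomes $\nu_0^{-1/2}$. Let $\mu=1-\lambda$ and $x_*=\max_i x_i$. By (1) and (2), $x$ is the maximizer on its face. Comparing it with the uniform vector on $T\subseteq S$ gives

$$
\lambda\ge(1-1/|T|)\,k(\operatorname{diam}(T)^2). \tag{3}
$$

We first show that $\mu=O(x_*)$. Fix a small constant $\mu_0>0$ and a member $i\in S$.

Suppose $\mu\le\mu_0$. By (1), $\sum_jx_j(1-k(|p_i-p_j|^2))\le\mu$. Hence weight at least $2/3$ lies within $\sqrt{6\mu}$ of $p_i$. This holds for every $i\in S$, so

$$
\operatorname{diam}S\le2\sqrt{6\mu}. \tag{4}
$$

Cover the ball of radius $\sqrt{6\mu}$ about $p_i$ by $O(1)$ cubes of squared diameter $\mu/4$. By (3), each contains at most $2/\mu$ members. Thus $2/3\le O(x_*/\mu)$.

Suppose instead that $\mu>\mu_0$. Since $k>0$, we have $|S|\ge2$. Let $s_0$ be the least squared distance in $S$, and let $s_1=\max(1,s_0)$. By (3), all similarities in $S$ are at most $k(s_0)\le2\lambda$. Those at squared distance at least $C_ks_1$ are at most $\lambda/2$. Since $(Ax)_i=\lambda$, the members within $\sqrt{C_ks_1}$ of $p_i$ have total weight at least $1/4$. There are $O(1)$ of them: use packing if $s_0\ge1$, and use (3) on cubes of squared diameter $\mu_0/4$ otherwise. So $x_*$ is bounded below, and again $\mu=O(x_*)$.

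If $x_*\le1/\nu_0$, we conclude that $\mu=O(1/\nu_0)$. Otherwise consider

$$
F(p)=\sum_jx_jk(|p-p_j|^2).
$$

This function has bounded Hessian and equals $\lambda+x_*$ at the heaviest member. It therefore exceeds $\lambda$ on a half-ball of radius of order $\nu_0^{-1/2}$ at that member. By (1), all sample points there belong to $S$. Chernoff's bound on a grid shows that, with high probability, every such half-ball at a point of $W$ contains $\Omega(\nu_0)$ sample points. Then (3) again gives $\mu=O(1/\nu_0)$. Now apply (4). ∎

**Local coordinates.** Fix $p_0$ within distance one of $W$, and put

$$
r=r(p_0),\quad \nu=nf(p_0)r^d,\quad m=\sigma^2/r^2=\kappa\nu,
$$

$$
y_i=(p_i-p_0)/r,\qquad \tilde f(y)=f(p_0+ry)/f(p_0).
$$

A *chart* consists of these coordinates, a bounded convex set $Q$ of possible centroids, and a sufficiently large constant $R$. Points with $|y_i|\le R$ are *local*. Until the proof of Theorem 3, we assume $r\to0$.

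For bounded $\varphi$ supported in $B(0,R)$, write

$$
G(\varphi)=\nu^{-1/2}\Big(\sum_i\varphi(y_i)-\nu\int\varphi\tilde f\Big).
$$

Fix a smooth nonzero function $\chi\ge0$ supported in $B(0,1/4)$. Let $\mathcal F$ consist of the functions $P\mathbf 1_{B(c,t)}$, where $c\in Q$, $t\in[3/4,3/2]$, and $P$ is a polynomial of degree at most three with coefficients in $[-1,1]$. Call the sample *$L$-regular* in the chart if:

- there are at most $2\omega_dR^d\nu$ local points;
- $|G(\varphi)|\le L$ for all $\varphi\in\mathcal F$ and all $\varphi=P\chi$;
- $|G(\varphi)-G(\varphi')|\le L(\sqrt h+\nu^{-1/2})$ whenever the parameters of $\varphi,\varphi'\in\mathcal F$ differ by at most $h$.

We set $L=\log^2n$ and then simply say *regular*. The estimates below remain valid with any fixed multiple of $L$.

**Lemma 2** *A given chart fails to be regular with probability $O(e^{-c_0L})$, for some $c_0>0$.*

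*Proof.* The sum of $\varphi-\varphi'$ over the sample has bounded terms and variance $O(\nu h)$. Apply Bernstein's inequality to these sums, and to the individual functions, on a parameter grid of spacing $1/\nu$. There are polynomially many conditions, each failing with probability $e^{-\Omega(L)}$.

Rounding parameters to the grid changes a centered sum by $O(1)$ plus a constant times the number of points in a shell of width $O(1/\nu)$ about a grid sphere. Each shell count has bounded mean. It exceeds any fixed positive multiple of $L$ with probability $e^{-\Omega(L)}$. Chernoff's bound controls the number of local points. ∎

**Reduction to $d$ variables.** For local points write

$$
k(|y_i-y_j|^2/m)=1-|y_i-y_j|^2/m+E_{ij}/m^2.
$$

The entries $E_{ij}$ and their first derivatives in the points are $O(1)$. Put $D=mI-E/m$. For $x$ in the simplex on the local points,

$$
m(x'Ax-1)=\max_{c\in\mathbb R^d}\Psi(x,c),\qquad
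\Psi(x,c)=-x'Dx-2\sum_ix_i|y_i-c|^2. \tag{5}
$$

The maximum is attained at the centroid.

In a regular chart $\|E/m\|=O(1)$, so $D\succ0$. For each $c$ there is then a unique maximizer $x(c)$ of $\Psi(\cdot,c)$, continuous and piecewise affine in $c$. With $q_i=y_i-c$, its optimality conditions read

$$
mx_i=\big(a-|q_i|^2+(Ex)_i/m\big)_+ \tag{6}
$$

for a multiplier $a$. Define

$$
V(c)=\sum_ix_i(c)q_i.
$$

Let $S$ be the support of $x(c)$, and let $Y$ have rows $y_i'$ for $i\in S$. Let $D_S^{-1}$ be the inverse of the compression of $D$ to the sum-zero vectors on $S$, extended by zero. With $S$ held fixed, the derivative of $V$ is

$$
J(c)=2Y'D_S^{-1}Y-I=\frac2m\sum_{i\in S}(q_i-\bar q)(q_i-\bar q)'-I+O(1/m), \tag{7}
$$

where $\bar q$ is the unweighted mean over $S$. Along any segment, $V$ is obtained by integrating $J$.

Put $\psi_a(q)=(a-|q|^2)_+^2$, and define

$$
\xi(c,a)=-\frac{G(\nabla\psi_a(\cdot-c))}{4\kappa},\qquad
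H(c,a)=\frac{G(\nabla^2\psi_a(\cdot-c))}{4\kappa}.
$$

**Lemma 3** *In a regular chart, uniformly for $c\in Q$, we have $a=1+O(r+L\nu^{-1/2})$, $\bar q=o(1)$, and*

$$
V(c)=\frac1{4\kappa}\int\psi_a(q)\nabla\tilde f(c+q)\,dq+\frac{\xi(c,a)}{\sqrt\nu}+O(1/\nu), \tag{8}
$$

$$
J(c)=\frac1{4\kappa}\int\psi_a(q)\nabla^2\tilde f(c+q)\,dq+\frac{H(c,a)}{\sqrt\nu}+O\Big(\frac{L^2}\nu+\sup_{B(0,R)}|\nabla\tilde f|^2\Big). \tag{9}
$$

*Proof.* Since $(Ex)_i=O(1)$, summing (6) gives

$$
\sum_i(a-|q_i|^2)_+=m+O(1). \tag{10}
$$

For $a$ near one, regularity makes the left side $m(a^{1+d/2}+O(r+L\nu^{-1/2}))$. Monotonicity in $a$ proves the first claim.

By (6), $S$ differs from the sample in $B(c,\sqrt a)$ only in a shell of width $O(1/m)$. This shell contains $O(L)$ points. Hence $\bar q=O(\sup|\nabla\tilde f|+L\nu^{-1/2})$.

Inside the ball,

$$
\nabla\psi_a=-4(a-|q|^2)q,\qquad \nabla^2\psi_a=8qq'-4(a-|q|^2)I.
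$$

Equations (6), (7) and (10) therefore give

$$
V=-\frac1{4m}\sum_i\nabla\psi_a(q_i)+O(1/m),\qquad
J=\frac1{4m}\sum_i\nabla^2\psi_a(q_i)+O(L/m+|\bar q|^2).
$$

Split each sum into its integral and its fluctuation, and integrate by parts. ∎

Call a zero $c$ of $V$ *stable* if $J(c)\prec0$.

**Lemma 4** *Almost surely, in a regular chart, stable zeros in $Q$ correspond bijectively to the dominant sets that consist of local points and have centroid in $Q$. For these sets the inequalities in (1) are strict.*

*Proof.* By (5), a vector $x$ with centroid $c$ satisfies (1) on the local points exactly when $x=x(c)$. Such pairs are the zeros of $V$.

For a sum-zero vector $u$ on $S$, the quadratic part of $\Psi(x+u,c+h)$ is

$$
-u'Du+4u'Yh-2|h|^2.
$$

Maximizing over $h$ gives $m\,u'Au$, while maximizing over $u$ gives $2h'Jh$. So (2) is equivalent to $J\prec0$.

It remains to check strictness and the nonlocal points. By (5), (6) and Lemma 3, $\lambda\ge1-4/m$. For large $R$, a nonlocal point is at distance at least three from $S$. Its payoff is at most $k(9/m)<\lambda$.

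Finally, fix an index set $S$ satisfying (2). Its equilibrium $x$ depends only on the points in $S$. The function $y\mapsto\sum_jx_jk(|y-y_j|^2/m)$ is strictly concave on $B(0,R)$, so its level sets there have measure zero. Almost surely no other local point has payoff exactly $\lambda$. There are finitely many index sets. ∎

*Proof of Proposition 1.* Tile space by half-open cubes of side $\varepsilon_0r_0$. To each cube within $O(r_0)$ of $W$, attach the chart at its center, with $Q$ the rescaled cube. Choose the constant $\varepsilon_0$ so that $Q\subset B(0,1/10)$.

By Lemma 2, all these charts are regular with high probability. By Lemma 1, every set in $\mathcal D$ is local in the chart containing its centroid. The claim follows from (6) and Lemma 3. Regularity also gives

$$
|S|=(1+o(1))\,\omega_d\nu. \tag{11}
$$

∎

**The expected number of zeros.** Assume now the hypotheses of Theorem 1, and keep this tiling. Then $r$ is at most a negative power of $n$, and

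$$
r^2\sqrt\nu\asymp r_0\sigma=(\sigma/\sigma_*)^{(d+4)/(d+2)}\le\log^{-11}n. \tag{12}
$$

Write $\xi(c)=\xi(c,1)$ and $H(c)=H(c,1)$, and put

$$
b=\frac{\sigma\,\nabla\log f(p_0)}{(d+4)\sqrt\kappa}.
$$

We have $\int\psi_1=4\kappa/(d+4)$ and $\nabla\tilde f=r\nabla\log f(p_0)+O(r^2)$. Lemma 3 and regularity give, for some $c_1>0$,

$$
\sqrt\nu\,V(c)=(1+O(n^{-c_1}))\,b+\xi(c)+o(1),\qquad
\sqrt\nu\,J(c)=H(c)+o(1). \tag{13}
$$

For uniformly bounded functions $\varphi$, the variables $G(\varphi)$ have bounded exponential moments of every fixed order. Any finite collection is asymptotically Gaussian, with covariances $\int\varphi\varphi'$. Now $\nabla\psi_1$ is odd, $\nabla^2\psi_1$ is even, and

$$
\int\partial_i\psi_1\,\partial_j\psi_1=\frac{64\kappa\,\delta_{ij}}{(d+4)(d+6)},\qquad
\int\partial_{ij}\psi_1\,\partial_{kl}\psi_1=\frac{32\kappa}{d+4}\,\mathbb E Z_{ij}Z_{kl}.
$$

Thus $\xi(c)$ and $H(c)$ converge jointly to independent variables $N(0,s^2I)$ and $tZ$, where

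$$
s^2=\frac4{\kappa(d+4)(d+6)},\qquad t^2=\frac{d+6}2\,s^2.
$$

Let $\phi$ be the density of $N(0,s^2I)$. For $\theta\ge0$, put $h_\theta(H)=|\det H|\,\mathbf 1\{H\prec-\theta I\}$. Substitution gives

$$
\phi(b)\,\mathbb Eh_0(tZ)=\rho(p_0)/\omega_d. \tag{14}
$$

Let $X^\theta$ be the number of zeros in $Q$ with $\sqrt\nu J\prec-\theta I$ if the chart is regular, and let $X^\theta=0$ otherwise.

**Lemma 5** *For fixed $\theta\ge0$, uniformly over the charts of the tiling,*

$$
\mathbb EX^\theta=O(e^{-|b|}),\qquad
\mathbb EX^\theta=\operatorname{vol}(Q)\,\phi(b)\,\mathbb Eh_\theta(tZ)+o(1).
$$

*Proof.* For $|w|\le1$, move the sample by the diffeomorphism

$$
T_w(y)=y+\nu^{-1/2}\chi(y)w.
$$

Write $V(c,w)$ and $J(c,w)$ for the resulting fields.

Only points in $B(0,1/4)$ move, and this ball lies inside every ball used in $\mathcal F$. When there are $O(\nu)$ local points, each $G(\varphi)$ therefore changes by $O(|w|)$. Each increment in the definition of regularity changes by $O(h)$. So the deformed sample is regular if the original is $L/2$-regular, and only if the original is $2L$-regular. In the latter case,

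$$
\sqrt\nu\,J(c,w)=H(c)+O(|w|)+o(1). \tag{15}
$$

*The derivative in $w$.* Hold $c$ and the support fixed, put $g_i=mx_i$, and differentiate in a unit direction $v$. Then $\dot q_i=\nu^{-1/2}\chi(y_i)v$, and (6) gives

$$
\dot g_i=\dot a-2q_i'\dot q_i+m^{-2}(E\dot g+\dot Eg)_i,\qquad \sum_{i\in S}\dot g_i=0.
$$

The last term in the first equation is $O((\|\dot g\|_\infty+\nu^{-1/2})/m)$. Hence $\dot a$ and $\|\dot g\|_\infty$ are $O(\nu^{-1/2})$. It follows that

$$
m\dot V=\dot a\sum_{i\in S}q_i+\sum_{i\in S}(g_iI-2q_iq_i')\dot q_i+O(\nu^{-1/2}).
$$

Using $\bar q=o(1)$ and regularity, we obtain $\sqrt\nu\,\partial_wV=M(c)+o(1)$, where

$$
M(c)=\frac1\kappa\int\chi(y)\Big[(1-|y-c|^2)I-2(y-c)(y-c)'\Big]dy.
$$

This matrix is uniformly positive definite, because $|y-c|<1/2$ on the support of $\chi$.

The map $V(c,\cdot)$ is a continuous selection of finitely many $C^1$ maps, one for each support. We may therefore integrate the derivative estimate along segments. It shows that

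$$
w\mapsto\sqrt\nu\,V(c,w)-M(c)w
$$

has Lipschitz constant $o(1)$.

Fix $0<\eta\le1$. There is at most one zero $w(c)$ of $V(c,\cdot)$ in the ball $B_\eta=B(0,\eta)$. By the contraction principle, it exists if $|M(c)^{-1}\sqrt\nu V(c,0)|\le\eta-o(1)$. It does not exist if this norm exceeds $\eta+o(1)$.

*Change of measure.* Let $\mathbf y$ denote the sample. For every $w$,

$$
\mathbb EX^\theta=\mathbb E[X^\theta(T_w\mathbf y)\Lambda_w],\qquad
\Lambda_w=\prod_i\frac{\tilde f(T_wy_i)\det\nabla T_w(y_i)}{\tilde f(y_i)}.
$$

Put $\Xi=G(\nabla(\chi\tilde f)/\tilde f)$. Since $\int\nabla(\chi\tilde f)=0$, Taylor expansion on a $2L$-regular sample gives

$$
\log\Lambda_w=w'\Xi+O(|w|^2). \tag{16}
$$

*Averaging.* Near a zero with support $S$, the equation $V=0$ with $S$ held fixed defines a $C^1$ graph over $c$. At that zero its Jacobian has absolute value

$$
(1+o(1))\,|\det(\sqrt\nu J)|/\det M(c).
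$$

Partition the zero set into countably many Borel pieces of these graphs, and apply the area formula to each. Averaging the change of measure over $w\in B_\eta$ shows that $\mathbb EX^\theta$ lies between two expressions of the form

$$
\int_Q\frac{1+o(1)}{\operatorname{vol}(B_\eta)\det M(c)}\,
\mathbb E\Big[\mathbf 1_{\mathcal R}\,\mathbf 1\{w(c)\text{ exists}\}\,\Lambda_{w(c)}\,h_\theta\big(\sqrt\nu J(c,w(c))\big)\Big]dc. \tag{17}
$$

Here $\mathcal R$ is $L/2$-regularity for the lower bound and $2L$-regularity for the upper bound.

First take $\eta=1$. By (13), the existence of $w(c)$ forces $|\xi(c)|\ge|b|/2-O(1)$. By (15) and (16), the random variable in (17) is at most

$$
O(1)\,e^{-|b|}\,e^{2|\xi(c)|+|\Xi|}(1+\|H(c)\|)^d.
$$

The exponential moment bounds prove the first assertion. They also give uniform integrability.

For the second assertion, it now suffices to consider sequences of charts along which $b$ converges. Let $n\to\infty$ with $\eta$ fixed. Then $(\xi,H,\Xi)$ becomes Gaussian, and the existence event becomes $\{b+\xi\in M(c)B_\eta\}$.

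As $\eta\to0$, the probability of this event divided by $\operatorname{vol}(B_\eta)\det M(c)$ tends to $\phi(b)$. Conditional on any value of $\xi$ in the event, $H$ has the law of $tZ$, and $\Xi$ is Gaussian with bounded mean and covariance. The function $h_\theta$ has polynomial growth and is continuous almost everywhere. The errors allowed by (15) and (16) therefore vanish in conditional expectation as $\eta\to0$. Integrating over $Q$ proves the assertion. ∎

*Proof of Theorem 1.* Passing to subsequences, assume that $\sigma$ is bounded or tends to infinity. Let $\mu_n$ be the first integral in the theorem. Using (M) in the second case,

$$
\mu_n\asymp r_0^{-d}\min(1,\sigma^{-d}).
$$

By (12), $\mu_n\gg L^{5d}$.

For $u\ge1$, the number of charts with $|b|\le u$ is $O(u^d\mu_n)$. By Lemma 5, those with $|b|>u$ contribute $O(e^{-u/2}\mu_n)$ to the expected count. For fixed $u$, the charts with $|b|\le u$ that lie within $O(r_0)$ of $\partial W$ number $o(\mu_n)$. Indeed, there are $O(r_0^{1-d})$ of them if $\sigma$ is bounded, and eventually none if $\sigma\to\infty$.

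Lemmas 1, 2 and 4 therefore give

$$
|\mathcal D|=\sum_QX^0_Q+o(\mu_n)\quad\text{in probability}.
$$

Within a cube, $b$ varies by $O(r_0\sigma)=o(1)$. Lemma 5, (14) and a Riemann sum yield

$$
\mathbb E\sum_QX_Q^\theta=(\beta_\theta+o(1))\mu_n,\qquad
\beta_\theta=\frac{\mathbb Eh_\theta(tZ)}{\mathbb Eh_0(tZ)}. \tag{18}
$$

Fix $\theta>0$. By (13) and regularity, $J$ stays negative definite within distance $\Omega((\theta/L)^2)$ of any zero counted by $X_Q^\theta$. There is no other zero that close, so $X_Q^\theta=O(L^{2d})$. Also, (13) excludes all zeros unless $|b|=O(L)$. Only $O(L^d\mu_n)$ charts satisfy this condition.

Each $X_Q^\theta$ depends only on the points in its chart ball, which meets $O(1)$ other chart balls. The sample in a set of probability $\pi$ is within total variation distance $\pi$ of a Poisson process. This follows from the bound $d_{TV}(\mathrm{Bin}(n,\pi),\mathrm{Poi}(n\pi))\le\pi$ [2]. Variables from disjoint chart balls thus have covariance $O(L^{4d}r_0^d)$. Consequently,

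$$
\operatorname{Var}\sum_QX_Q^\theta=O(L^{5d}\mu_n+L^{6d}r_0^d\mu_n^2)=o(\mu_n^2).
$$

So $\mu_n^{-1}\sum_QX_Q^\theta\to\beta_\theta$ in probability.

By (18), the nonnegative remainder $\sum_Q(X_Q^0-X_Q^\theta)$ has expectation $(1-\beta_\theta+o(1))\mu_n$. Since $\beta_\theta\to1$ as $\theta\to0$, Markov's inequality proves the first formula.

For the second, repeat the argument with each chart given the bounded deterministic weight $\omega_d\nu/\nu_0$, and use (11). ∎

*Proof of Theorem 2.* Now $L\nu^{-1/2}=o(r^2)$. By (8), a regular chart of the tiling can contain a zero only if $|\nabla f(p_0)|=O(r_0)$. By (M), every centroid is therefore within $O(r_0)$ of a critical point in $W$.

Take a chart at each critical point $p_0$, with $Q$ a sufficiently large fixed ball. Put $\Sigma=\nabla^2f(p_0)/f(p_0)$. Then

$$
\nabla\tilde f(y)=r^2(\Sigma y+o(1)),\qquad \nabla^2\tilde f=r^2(\Sigma+o(1)).
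$$

Lemma 3 gives, uniformly on $Q$,

$$
(d+4)r^{-2}V(c)=\Sigma c+o(1),\qquad (d+4)r^{-2}J(c)=\Sigma+o(1).
$$

Hence $c\mapsto c-(d+4)r^{-2}\Sigma^{-1}V(c)$ is a contraction of $Q$. There is exactly one zero, and it is $o(1)$. It is stable exactly when $\Sigma\prec0$. Lemma 4 gives the correspondence with the local maxima, and Proposition 1 gives disjointness.

If $f$ is $C^3$, then $\nabla\tilde f(y)=r^2\Sigma y+O(r^3)$. At the zero, (8) gives $r^2|c|=O(r^3+L\nu^{-1/2})$. The error in the original coordinates is $r|c|=O(r^2+L/\sigma)$. ∎

*Proof of Theorem 3.* Lemma 1 confines all sets in $\mathcal D$ to a fixed ball. Use unscaled coordinates $y_i=p_i$ and $m=\sigma^2$, with $Q$ and $R$ sufficiently large. There are $O(m)$ points, so (5), (6), (7) and (10) remain valid.

The law of large numbers holds uniformly over polynomials of bounded degree and coefficients restricted to balls in $B(0,R)$. Thus (10) gives $a\to a_\tau(c)$, and (6) gives $V\to V_\tau$, uniformly on $Q$ in probability. Similarly, (7) gives

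$$
J(c)\to\frac2\tau\int_{B_c}(p-\bar p_c)(p-\bar p_c)'f(p)\,dp-I.
$$

Here $B_c=B(c,\sqrt{a_\tau(c)})$, and $\bar p_c$ is the mean of $f$ conditioned on $B_c$. Implicit differentiation gives $\nabla a_\tau=-2(\bar p_c-c)$, so this limit is the derivative of $V_\tau$.

The contraction argument above gives exactly one zero of $V$ near each zero of $V_\tau$ in $W$, with the same stability. Uniform convergence excludes other zeros near $W$. The proof of Lemma 4 still applies: the supports are bounded and $\lambda\ge1-O(1/m)$, with constants independent of $R$, so nonlocal points have smaller payoff once $R$ is large.

Finally, (6) gives the stated shape. It also shows that the heaviest member is within $o(1)$ of the centroid, so the sets located in $W$ are precisely those claimed. ∎

## 5 Conclusions

For smooth radial similarities, the bandwidth determines what an enumeration of dominant sets measures. Under the stated conditions, it returns a growing number of noise-generated groups below $n^{1/(d+4)}$, and one group per mode between that scale and $\sqrt n$. At the scale $\sqrt n$ it returns deterministic balls that can overlap.

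We have not treated the logarithmic window around the threshold, growing dimension, or groups located far out in the tails. Similarities with a cusp, such as $e^{-|p-q|/\sigma}$, also fall outside our assumptions.
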